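\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\setlist{nosep,leftmargin=*}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\tlo}{\underline t}
\newcommand{\thi}{\overline t}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

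\title{\textbf{Where Should a Larger Sampling Budget Add Heat?}\\
Monotonicity and Optimal Annealing for Pass@\(k\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larger sampling budgets tend to favor higher temperatures under pass@\(k\).
Jeong~\cite{jeong} showed that this follows if harder tasks respond better to
heat and performance is single-peaked. That result leaves open whether a
softmax model produces the pattern by itself, which temperature to use, and
whether one temperature is the right control.

We answer these questions for stepwise benchmarks. A completion has \(n\)
tokens, and each prefix independently receives logits and a set of sound
continuations from an arbitrary position-dependent law. A task may have
exponentially many solutions. For every tokenwise temperature schedule, we
determine the budget needed to reach a given pass rate up to a factor
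\(e^{O(n^{2/3})}\), whereas a wrong temperature can cost \(e^{\Theta(n)}\).
When the logits depend only on position, the best temperature rises with the
budget up to an explicit error. This needs no response condition,
single-peakedness, or calibration.

For calibrated logits we also find the best decoder at the exponential scale.
It samples independently at temperature \(\min\{\tau,T_i\}\) in position
\(i\). The cooling curve \(T_1\geq\dots\geq T_n\) does not depend on the
budget, and the cap \(\tau\) rises with it. Every exactly optimal schedule is
close to this one, and constant temperatures and their portfolios can need
exponentially more samples. The results are asymptotic and theoretical; we
report no experiments.
\end{abstract}

\section{Introduction}

Pass@\(k\) credits a task when at least one of \(k\) completions is accepted.
Three regularities have been reported about temperature in multi-sample
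inference. The best temperature grows with \(k\) \citep{chen,du}. Mixing
temperatures across attempts can help \citep{wu,zhang}, but the gain is modest
once a single temperature is tuned to the budget \citep{orly}. Lowering the
temperature along each completion can beat holding it fixed \citep{yang}.

Existing theory explains the first regularity conditionally. For one known
task the best temperature does not depend on \(k\) \citep{slocum}, so the
effect must come from variation among tasks. Jeong~\cite{jeong} proves that
the optimum rises if the conditional response of log-success to temperature
decreases with success and all performance curves are strictly single-peaked.
Both hypotheses concern whole tasks, and that paper presents its logit-level
account only as a possible mechanism. In \citep{papagiannis}, the dependence
on \(k\) enters through a chosen rule for an entropy constraint.

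We start from the tokens and ask:
\begin{quote}
Does the softmax itself push the best temperature upward, and at which
positions should the extra heat go?
\end{quote}
The difficulty is that a task can have many solutions, and that solutions with
a common prefix stand or fall together. One-sample success is then a sum over a
random tree, and neither its mean nor any other single moment determines
pass@\(k\). We show that a nondecreasing sequence of fractional moments, one
for each position, does so at the exponential scale.

Our contributions are:
\begin{enumerate}
\item a variational formula for the budget required by any temperature
schedule, with an error uniform over all step laws
(Theorem~\ref{thm:formula});
\item a proof that exact maximizers are ordered by budget, up to an explicit
error, for arbitrary positional logits and arbitrary laws of the sound sets
(Theorem~\ref{thm:rise}), with a version for prefix-dependent logits under a
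one-token condition (Theorem~\ref{thm:cross});
\item the optimal decoder for calibrated logits, which is a fixed cooling curve
with a budget-dependent cap (Theorem~\ref{thm:anneal});
\item closed-form examples, including an exponential gain from annealing and
reversals when the hypotheses are dropped (Section~\ref{sec:examples}).
\end{enumerate}

Fractional moments and truncated second moments are standard for cascades and
branching random walks \citep{kahane,derrida,fang,mallein}, and the lattice
argument in Theorem~\ref{thm:cross} is that of Topkis~\cite{topkis}. We prove
the versions we need. Section~\ref{sec:related} separates these tools from our
claims.

\section{Stepwise pass@k}
\label{sec:setup}

Fix a vocabulary size \(V\geq2\), a logit bound \(B_0\), and an interval
\(I=[\tlo,\thi]\subset(0,\infty)\). A completion is a string in
\(\{1,\dots,V\}^n\). A token may stand for a whole reasoning step.

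\begin{definition}[Stepwise benchmark]
Every prefix \(x\) of length \(i-1\), where \(1\leq i\leq n\), carries a
\emph{step} \((s_x,G_x)\). The logit vector \(s_x\) has entries in
\([-B_0,B_0]\cup\{-\infty\}\). The set \(G_x\) of \emph{sound} tokens is
nonempty, and its members have finite logits. Steps at different prefixes are
independent, and the law of a step depends only on its position \(i\). A
prefix is sound if each of its tokens is sound where it occurs. The accepted
completions are the sound ones. The logits are \emph{positional} if \(s_x\) is
a nonrandom vector depending only on \(i\).
\end{definition}

The \(n\) step laws are arbitrary. In particular, high logits need not
indicate soundness, and memberships in one set \(G_x\) may be dependent. With
positional logits, one can think of tokens as named by rank. A task \(X\) is
the collection of all steps. Its randomness can represent a population of
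problems or uncertainty about the verifier for one prompt.

Write \(q_t(v)\propto e^{s(v)/t}\) for the softmax of a step. A
\emph{schedule} \(\bt\in I^n\) samples token \(i\) from \(q_{t_i}\), and a
scalar \(t\) denotes a constant schedule. Let \(\pi(x)\) be the probability of
generating the prefix \(x\), and let \(p_{\bt}(X)\) be the total probability
of the accepted completions. Pass@\(k\) is
\[
A_k(\bt)=\E\bigl[1-(1-p_{\bt}(X))^k\bigr].
\]
With \(B=1+\log V+2B_0/\tlo\), every token of finite logit has
\(\log q_t(v)\in[-B,0]\).

\subsection{Background: token moments}

For a step \((s,G)\) at position \(i\), define
\[
\Lambda_i(\theta,t)=\log\E\sum_{v\in G}q_t(v)^\theta,
\qquad
\psi_i=\frac{\Lambda_i}{\theta},
\qquad
D_i=\theta\Lambda_i'-\Lambda_i .
\]
Primes denote \(\theta\)-derivatives. We omit the temperature when a schedule
is fixed. Let \(\nu_{i,\theta,t}\) be the tilted law of a logit vector and a
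sound token:
\[
\E_{\nu_{i,\theta,t}}f(s,v)
=e^{-\Lambda_i(\theta,t)}\,\E\sum_{v\in G}q_t(v)^\theta f(s,v).
\]
Under this law \(\log q_t(v)\) has mean \(\Lambda_i'\) and variance
\(\Lambda_i''\in[0,B^2]\). Also \(\Lambda_i(0)=\log\E|G|\geq0\) and
\(D_i'=\theta\Lambda_i''\). Hence, for \(\theta>0\), the function \(D_i\) is
nondecreasing and
\begin{equation}
\psi_i(\theta)\geq-B,
\qquad
\psi_i'(\theta)=\frac{D_i(\theta)}{\theta^2}
\leq B^2-\frac{\Lambda_i(0)}{\theta^2}.
\label{eq:psi}
\end{equation}

Let \(b_i=\Pr\{|G|\geq2\}\) at position \(i\). Call the benchmark
\emph{\(\delta\)-branching} if every \(b_i\geq\delta>0\). Put
\[
w=n^{1/3},\qquad \bar\alpha=1-e^{-w},\qquad
\varepsilon=
\begin{cases}
1/w&\text{in general},\\
\sqrt{\log(1+\delta)}/B&\text{in the \(\delta\)-branching case}.
\end{cases}
\]
All errors will be of order \(w/\varepsilon\). This is \(n^{2/3}\) in general
and \(O(n^{1/3})\) in the branching case. Positive constants \(c,C,C_0,\dots\)
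depend only on \(V,B_0,I\), and on \(\delta\) in the branching case.

\section{A variational formula for the budget}
\label{sec:formula}

For \(\ell\geq0\), define
\begin{equation}
F(\ell,\bt)=\sup_{0<\theta_1\leq\dots\leq\theta_n\leq1}J(\theta;\ell,\bt),
\qquad
J(\theta;\ell,\bt)=-\frac{\ell}{\theta_1}-\sum_{i=1}^n\psi_i(\theta_i,t_i).
\label{eq:F}
\end{equation}
We will show that \(F\) is the logarithm of the budget needed for pass rate
\(e^{-\ell}\). Set \(\theta_{n+1}=1\) and
\(\cD_j=\sum_{i\leq j}D_i(\theta_i,t_i)\).

For either choice of \(\varepsilon\), \eqref{eq:psi} gives
\begin{equation}
\sum_{i=1}^n\bigl[\psi_i(\theta_i\vee\varepsilon)-\psi_i(\theta_i)\bigr]_+
\leq B^2w/\varepsilon .
\label{eq:raise}
\end{equation}
Replacing \(\theta\) by \(\theta\vee\varepsilon\) in \eqref{eq:F} therefore
shows that
\begin{equation}
F(\ell)\leq F(\ell')\leq F(\ell)+\frac{\ell-\ell'+B^2w}{\varepsilon},
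\qquad 0\leq\ell'\leq\ell.
\label{eq:cont}
\end{equation}

\begin{lemma}[Optimality conditions]
\label{lem:kkt}
For \(\ell>0\), the supremum in \eqref{eq:F} is attained. A feasible
\(\theta\) attains it if and only if
\begin{equation}
\cD_j\leq\ell\ \text{ for all }j\leq n,
\qquad
\cD_j=\ell\ \text{ whenever }\theta_j<\theta_{j+1}.
\label{eq:kkt}
\end{equation}
In that case \(F(\ell)=\cD_n-\ell-\sum_i\Lambda_i'(\theta_i)\).
\end{lemma}

\begin{proof}
The bound \(J\leq nB-\ell/\theta_1\) gives attainment. Use the coordinates
\(z_j=1/\theta_j-1/\theta_{j+1}\), which range over \([0,\infty)^n\) and
satisfy \(1/\theta_i=1+\sum_{j\geq i}z_j\). The function
\(u\mapsto u\Lambda_i(1/u)\) is convex with derivative \(-D_i(1/u)\). Thus
\(J\) is concave in \(z\) and \(\partial J/\partial z_j=\cD_j-\ell\), which
proves the criterion. Finally, \(\psi_i=\Lambda_i'-D_i/\theta\) gives
\[
J=-\sum_i\Lambda_i'(\theta_i)+(\cD_n-\ell)+\sum_jz_j(\cD_j-\ell),
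\]
and the last sum vanishes under \eqref{eq:kkt}.
\end{proof}

\begin{lemma}[Second-moment bound]
\label{lem:second}
There is \(C_1\) such that, for \(\ell>0\) and real
\(z\geq e^{F(\ell,\bt)}\),
\[
\E\bigl[1-e^{-zp_{\bt}}\bigr]\geq e^{-\ell-C_1w}.
\]
The same bound, with the same \(w\), holds for benchmarks of length less than
\(n\).
\end{lemma}

\begin{proof}
Let \(\theta\) attain \(F(\ell)\). For a sound prefix \(x\) of length \(j\),
let \(Y_1,\dots,Y_j\) be the conditional log-probabilities of its tokens. Set
\[
\omega(x)=\exp\sum_{i\leq j}\bigl(\theta_iY_i-\Lambda_i(\theta_i)\bigr),
\qquad
S_j=\sum_{i\leq j}\bigl(Y_i-\Lambda_i'(\theta_i)\bigr).
\]
Give unsound prefixes weight zero. The steps are independent, so
\(\E\sum_{|x|=j}\omega(x)=1\). Under this weighting the \(Y_i\) are
independent, with the laws induced by \(\nu_{i,\theta_i,t_i}\).

Call a sound prefix \emph{typical} if \(|S_i|\leq2Bw\) for all \(i\leq j\).
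Let \(N\) be the total weight of typical completions.
Lemma~\ref{lem:tube} in the appendix gives \(\E N\geq e^{-w}\).

We have \(\log\omega(x)=\cD_j+\sum_{i\leq j}\theta_i(S_i-S_{i-1})\). Since
\(\theta\) is monotone with values in \((0,1]\), summation by parts gives, for
typical \(x\),
\begin{equation}
\omega(x)\leq e^{\cD_j+4Bw}\leq e^{\ell+4Bw}.
\label{eq:weight}
\end{equation}
By Lemma~\ref{lem:kkt}, a typical completion \(y\) satisfies
\[
\pi(y)\geq e^{\cD_n-\ell-F(\ell)-2Bw}\geq\omega(y)\,e^{-\ell-F(\ell)-6Bw}.
\]
Therefore \(zp_{\bt}\geq Ne^{-\ell-6Bw}\).

To bound \(\E N^2\), group pairs of completions by their longest common prefix
\(x\), and drop typicality after \(x\). Subtrees below distinct children are
independent and have relative weight of mean one. The pairs with \(|x|=j<n\)
thus contribute at most
\[
\E\sum_{\substack{|x|=j\\ x\text{ typical}}}\omega(x)^2\cdot
\E\Bigl(\sum_{v\in G}q_{t_{j+1}}(v)^{\theta_{j+1}}
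e^{-\Lambda_{j+1}(\theta_{j+1})}\Bigr)^2
\leq e^{\ell+4Bw}\cdot Ve^B .
\]
Here we used \eqref{eq:weight} and the fact that the inner sum has mean one
and is at most \(Ve^B\). The diagonal \(j=n\) obeys the same bound. Hence
\(\E N^2\leq M:=(n+1)Ve^Be^{\ell+6Bw}\). With
\(u=e^{-w}/M\leq e^{-\ell-6Bw}\),
\[
\E[1-e^{-zp_{\bt}}]\geq\E[1-e^{-uN}]
\geq u\E N-\tfrac12u^2\E N^2\geq\frac{e^{-2w}}{2M}.
\]
The argument used only that the length is at most \(n\).
\end{proof}

\begin{theorem}[Budget formula]
\label{thm:formula}
There is \(C_0\) such that the following holds with
\(\Delta=C_0w/\varepsilon\). For every stepwise benchmark, every schedule
\(\bt\), every \(k\geq1\), and every \(\alpha=e^{-\ell}\in(0,\bar\alpha]\):
\begin{enumerate}[label=(\alph*)]
\item if \(A_k(\bt)\geq\alpha\), then \(\log k\geq F(\ell,\bt)\);
\item if \(\log k\geq F(\ell,\bt)+\Delta\), then \(A_k(\bt)>\alpha\).
\end{enumerate}
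\end{theorem}

\begin{proof}
(a) Given the task, let \(W_i\) be the probability of choosing only sound
tokens after a fixed prefix of length \(i\). Then \(W_n=1\),
\(W_0=p_{\bt}\), and \(W_{i-1}\) has the law of
\(\sum_{v\in G}q_{t_i}(v)W_i^{(v)}\), with independent copies \(W_i^{(v)}\).
Write \(\|W\|_\theta=(\E W^\theta)^{1/\theta}\). For feasible \(\theta\),
subadditivity of \(u\mapsto u^{\theta_i}\) and Jensen's inequality give
\[
\|W_{i-1}\|_{\theta_i}\leq e^{\psi_i(\theta_i)}\|W_i\|_{\theta_i}
\leq e^{\psi_i(\theta_i)}\|W_i\|_{\theta_{i+1}}.
\]
Since \(A_k\leq\E\min\{1,kp_{\bt}\}\leq(k\|p_{\bt}\|_{\theta_1})^{\theta_1}\),
the inequality \(A_k\geq e^{-\ell}\) implies \(\log k\geq J(\theta;\ell)\).

(b) Suppose first that \(\ell'=\ell-(C_1+1)w\) is positive. For large
\(C_0\), \eqref{eq:cont} gives \(\log k\geq F(\ell')\). Then
Lemma~\ref{lem:second} yields
\(A_k\geq\E[1-e^{-kp_{\bt}}]\geq e^{-\ell+w}>\alpha\).

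Now let \(\ell\leq(C_1+1)w\). We show that \(1-A_k<e^{-w}\) by applying the
lemma to many independent subtrees. Let \(m\) be the first index with
\(b_1+\dots+b_m\geq2(C_1+4)w\), or \(m=n\) if there is none. Then
\(\sum_{i\leq m}\Lambda_i(0)\leq V\sum_{i\leq m}b_i\leq Cw\). Also
\(m\varepsilon^2\leq Cw\), because \(m\leq w^3\) in general and \(m\leq Cw\) in
the branching case. With \(\mu=\sum_{i\leq m}\Lambda_i'(0)\), Taylor's theorem
gives
\begin{equation}
\sum_{i\leq m}\Lambda_i(\pm\varepsilon)\leq\pm\varepsilon\mu+C_2w .
\label{eq:taylor}
\end{equation}

Let \(\mathcal G\) be the event that every sound prefix \(x\) of length \(m\)
has \(\log\pi(x)\geq\mu-(C_2+3)w/\varepsilon\). The expected sum of
\(\pi(x)^{-\varepsilon}\) over these prefixes is
\(\exp\sum_{i\leq m}\Lambda_i(-\varepsilon)\). Markov's inequality and
\eqref{eq:taylor} give \(\Pr(\mathcal G^c)\leq e^{-3w}\leq e^{-w-2}\).

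Let \(F_m\) be the functional \eqref{eq:F} for positions \(m+1,\dots,n\), with
\(F_n=0\). Take any feasible vector for \(F_m\), raise its entries to at least
\(\varepsilon\), and put \(m\) entries equal to \(\varepsilon\) before it. By
\eqref{eq:raise} and \eqref{eq:taylor},
\[
F(0)\geq F_m(0)-\mu-(C_2+B^2)w/\varepsilon .
\]
Moreover \(F_m(0)\geq F_m(1)\), and \(F(\ell)\geq F(0)-Cw/\varepsilon\) by
\eqref{eq:cont}. So for large \(C_0\), on \(\mathcal G\), every sound prefix of
length \(m\) satisfies
\[
k\pi(x)\geq(w+2)\,e^{F_m(1)} .
\]

If \(m=n\), then \(e^{-kp_{\bt}}\leq e^{-w-2}\) on \(\mathcal G\), since an
accepted completion always exists. If \(m<n\), let \(Z_j\) count the sound
prefixes of length \(j\). Condition on the first \(m\) positions. The \(Z_m\)
subtrees are independent, so on \(\mathcal G\) Lemma~\ref{lem:second} bounds
the conditional mean of \(e^{-kp_{\bt}}\) by
\[
(1-\gamma)^{Z_m}\leq\frac1{\gamma Z_m},\qquad \gamma=e^{-1-C_1w}.
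\]
Given the past, \(Z_j/Z_{j-1}\) is an average of copies of \(|G|\). By
convexity, the conditional mean of \(Z_{j-1}/Z_j\) is at most
\(\E|G|^{-1}\leq1-b_j/2\). Hence \(\E Z_m^{-1}\leq e^{-(C_1+4)w}\), and
\[
\E[e^{-kp_{\bt}};\mathcal G]\leq e^{1-4w}\leq e^{-w-2}.
\]
In both cases \(1-A_k\leq\E e^{-kp_{\bt}}\leq2e^{-w-2}<e^{-w}\).
\end{proof}

\section{Monotone temperatures without a response assumption}
\label{sec:rise}

In this section all schedules are constant. The exponent \(\theta_1\) plays
the role of the slope of \(\log A_k\) against \(\log k\). With positional
logits, heating rescales this slope in a way that does not depend on the
verifier.

\begin{lemma}[Heating steepens the curve]
\label{lem:steep}
Suppose the logits are positional, and let \(t<t'\) and \(\ell>0\). If
\(\theta\) attains \(F(\ell,t)\), then
\(\tilde\theta_i=\min\{1,\theta_it'/t\}\) attains \(F(\ell,t')\).
Consequently \(U(\ell,t)=F(\ell,t)+\ell\) satisfies
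\begin{equation}
U(\ell',t')-U(\ell,t')\leq\frac{t}{t'}\bigl[U(\ell',t)-U(\ell,t)\bigr],
\qquad 0<\ell'\leq\ell.
\label{eq:steep}
\end{equation}
\end{lemma}

\begin{proof}
The softmax normalizer is nonrandom, so
\[
\Lambda_i(\theta,t)=\log\E\sum_{v\in G}e^{(\theta/t)s(v)}
-\theta\log\sum_ve^{s(v)/t}.
\]
The last term is linear in \(\theta\) and cancels in \(D_i\). Thus
\(D_i(\theta,t)\) is a nondecreasing function of \(\theta/t\) alone. Since
\(\tilde\theta_i/t'\leq\theta_i/t\), the inequalities in \eqref{eq:kkt}
persist. If \(\tilde\theta_j<\tilde\theta_{j+1}\), then
\(\theta_j<\theta_{j+1}\) and \(\tilde\theta_i/t'=\theta_i/t\) for all
\(i\leq j\). So the required equalities persist too, and
Lemma~\ref{lem:kkt} proves the first claim.

The function \(F(\cdot,t)\) is convex. If \(\theta(x)\) attains \(F(x,t)\),
then \(-1/\theta_1(x)\) is a subgradient at \(x\). Hence
\[
U(\ell',t)-U(\ell,t)=\int_{\ell'}^{\ell}\Bigl(\frac1{\theta_1(x)}-1\Bigr)\dd x,
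\]
and likewise at \(t'\) with \(\tilde\theta_1\). With \(r=t/t'\), we have
\(1/\tilde\theta_1-1=(r/\theta_1-1)_+\leq r(1/\theta_1-1)\). Integrating gives
\eqref{eq:steep}.
\end{proof}

Write \(A_k^\star=\max_{t\in I}A_k(t)\). For \(k<k'\), put
\[
d(k,k')=\log\frac{k'}{k}-\log\frac{A_{k'}^\star}{A_k^\star}.
\]
This measures the diminishing returns between the two budgets. It is
nonnegative because \(A_k(t)/k\) is nonincreasing in \(k\).

\begin{theorem}[The best temperature rises]
\label{thm:rise}
Suppose the logits are positional. Let \(k<k'\) satisfy
\(A_{k'}^\star\leq\bar\alpha\), and let \(t_k^\star,t_{k'}^\star\) be any
maximizers of \(A_k,A_{k'}\) on \(I\). Then, with \(d=d(k,k')\),
\[
t_{k'}^\star\geq\frac{d-\Delta}{d+\Delta}\;t_k^\star .
\]
In particular, if \(d\) is of order \(n\), then
\(t_{k'}^\star\geq t_k^\star-O(n^{-1/3})\). The error is \(O(n^{-2/3})\) in the
branching case.
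\end{theorem}

\begin{proof}
We may assume that \(t=t_{k'}^\star\) is less than \(t'=t_k^\star\). Put
\(\ell=-\log A_k^\star\), \(\ell'=-\log A_{k'}^\star\), \(g=\log k+\ell\), and
\(g'=\log k'+\ell'\), so that \(g'-g=d\). Theorem~\ref{thm:formula}(a) gives
\(U(\ell,t')\leq g\) and \(U(\ell',t)\leq g'\). No temperature exceeds the
optimal pass rates, so part~(b) gives \(U(\ell,t)>g-\Delta\) and
\(U(\ell',t')>g'-\Delta\). Substituting in \eqref{eq:steep} yields
\(d-\Delta\leq(t/t')(d+\Delta)\).
\end{proof}

We next allow the logits to vary with the prefix, and we remove the dependence
on \(d\) by measuring the error in the budget.

\begin{assumption}[One-token condition]
\label{ass:token}
Let \(\sigma=-\log q_t(v)\) be the surprisal of a sound token, and let \(H\) be
the entropy of \(q_t\). Under every \(\nu_{i,\theta,t}\) with
\(\theta\in(0,1]\) and \(t\in I\),
\[
\Cov(\sigma,H)\leq\Var(\sigma).
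\]
\end{assumption}

This holds whenever \(\Var(H)\leq\Var(\sigma)\). It is automatic for positional
logits, because \(H\) is then constant.

\begin{theorem}[A hotter temperature keeps its lead]
\label{thm:cross}
Under Assumption~\ref{ass:token}:
\begin{enumerate}[label=(\roman*)]
\item if \(t<t'\) and \(A_k(t')\geq A_k(t)\), then for every \(k'\geq k\),
\[
A_{\lceil k'e^{2\Delta}\rceil}(t')\geq\min\{A_{k'}(t),\bar\alpha\};
\]
\item there is a nondecreasing sequence \((\tau_k)\) in \(I\) with
\(A_{\lceil ke^{\Delta}\rceil}(\tau_k)\geq\min\{A_k^\star,\bar\alpha\}\) for
all \(k\).
\end{enumerate}
\end{theorem}

\begin{proof}
From \(\partial_t\log q_t(v)=(\sigma-H)/t\), we obtain
\[
\partial_t\psi_i=\frac{\E_\nu[\sigma-H]}{t},
\qquad
\partial_\theta\partial_t\psi_i
=\frac{\Cov_\nu(\sigma,H)-\Var_\nu(\sigma)}{t}\leq0 .
\]
Let \(\ell'\leq\ell\) and \(t<t'\). If \(\theta,\phi\) are feasible, so are
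their coordinatewise maximum and minimum, and
\[
J(\theta;\ell',t')+J(\phi;\ell,t)
\leq J(\theta\vee\phi;\ell,t')+J(\theta\wedge\phi;\ell',t).
\]
Indeed, the terms containing \(\psi_i\) agree when \(\theta_i\geq\phi_i\), and
the mixed derivative orders them otherwise. The terms containing
\(\ell,\ell'\) are ordered by the rearrangement inequality. Taking suprema
gives
\begin{equation}
F(\ell',t')-F(\ell',t)\leq F(\ell,t')-F(\ell,t).
\label{eq:super}
\end{equation}

Part (i) is immediate if \(A_k(t)\geq\bar\alpha\). Otherwise put
\(e^{-\ell}=A_k(t)\) and \(e^{-\ell'}=\min\{A_{k'}(t),\bar\alpha\}\).
Theorem~\ref{thm:formula} gives \(F(\ell,t')\leq\log k<F(\ell,t)+\Delta\) and
\(F(\ell',t)\leq\log k'\). By \eqref{eq:super},
\(F(\ell',t')\leq\log k'+\Delta\), and Theorem~\ref{thm:formula}(b) applies.

For (ii), put \(e^{-\ell_k}=\min\{A_k^\star,\bar\alpha\}\). The function
\(F(\ell_k,\cdot)\) is lower semicontinuous; let \(\tau_k\) be its largest
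minimizer. If \(k<k'\) and \(\tau_{k'}<\tau_k\), then \eqref{eq:super} shows
that \(\tau_k\) also minimizes \(F(\ell_{k'},\cdot)\), a contradiction.
Theorem~\ref{thm:formula}(a) gives \(F(\ell_k,\tau_k)\leq\log k\), and
part~(b) finishes the proof.
\end{proof}

\begin{remark}[Where the ordering comes from]
In \citep{jeong}, a larger budget tilts the population toward unlikely tasks,
whose preference for heat must be assumed. Here it lowers the exponents
\(\theta_i\), which tilts each step toward unlikely sound tokens. Within one
softmax, less likely tokens always have the larger proportional response to
heat.
\end{remark}

\section{An optimal-decoder theorem}
\label{sec:anneal}

A \emph{decoder with budget \(k\)} builds \(k\) completions in \(n\) rounds. In
round \(i\) it chooses all their \(i\)th tokens jointly. It may use the step
laws, private randomness, and the logits at all prefixes of length less than
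\(i\), but it never sees the sound sets. This class contains truncation rules,
entropy-dependent temperatures, portfolios, and coordinated attempts. With
positional logits it contains every rule for choosing \(k\) completions without
the verifier, including beam search and sampling without replacement.

\begin{assumption}[Calibration]
\label{ass:cal}
At each position, \(a(v)=\Pr\{v\in G\mid s\}\) is proportional to
\(e^{s(v)}\), with a factor that may depend on \(s\). Moreover
\(\tlo\leq1/2\) and \(\thi\geq1\).
\end{assumption}

The logits may vary with the prefix, and Assumption~\ref{ass:token} is not
needed. Let \(\rho(s)\) be the range of the finite logits. Put
\(v_i=\E\rho(s)^2\) at position \(i\), and let
\[
t(\theta)=\max\{1-\theta,\tlo\}.
\]

\begin{lemma}[The best temperature for one moment]
\label{lem:onestep}
Under Assumption~\ref{ass:cal}, for \(\theta\in(0,1]\) and \(t\in I\),
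\begin{equation}
\psi_i(\theta,t)\leq\psi_i(\theta,t(\theta))-c\,v_i\,(t-t(\theta))^2 .
\label{eq:gap}
\end{equation}
The function \(\bar D_i(\theta)=D_i(\theta,t(\theta))\) is continuous and
nondecreasing on \([0,1]\), with \(\bar D_i(0)\leq0\). Finally,
\(\psi_i^*(\theta)=\theta^{-1}\log\E\|a\|_{1/(1-\theta)}\), defined with the
usual vector norms, satisfies
\begin{equation}
\psi_i^*(\theta)\leq\psi_i(\theta,t(\theta))
+2\tlo\log V\cdot\1\{\theta>1-\tlo\}.
\label{eq:holder}
\end{equation}
\end{lemma}

\begin{proof}
Fix \(s\) and let \(g(t)=\log\sum_va(v)q_t(v)^\theta\), so that
\(\Lambda_i=\log\E e^{g}\). Let \(\bar s(\beta)\) be the mean logit under the
softmax of \(\beta s\). Its derivative is a variance, which is at least
\(c\rho(s)^2\) for \(0<\beta\leq1+1/\tlo\). Calibration gives
\[
\frac{\mathrm dg}{\mathrm dt}
=-\frac{\theta}{t^2}\bigl[\bar s(1+\theta/t)-\bar s(1/t)\bigr].
\]
This has the sign of \(1-\theta-t\) and magnitude at least
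\(c\theta\rho(s)^2|1-\theta-t|\). Since \(t(\theta)\) is the point of \(I\)
nearest to \(1-\theta\), integration gives
\[
g(t(\theta))-g(t)\geq c\theta\rho(s)^2(t-t(\theta))^2 .
\]
We have \(e^{-B}\leq e^g\leq V\). Exponentiating and averaging over \(s\) yields
\[
\Lambda_i(\theta,t(\theta))-\Lambda_i(\theta,t)
\geq\log\bigl(1+c\theta v_i(t-t(\theta))^2\bigr).
\]
The argument of the logarithm is bounded, so \eqref{eq:gap} follows.

Thus \(\Lambda_i(\theta,t(\theta))=\max_t\Lambda_i(\theta,t)\) is convex in
\(\theta\). The tangent to \(\Lambda_i(\cdot,t(\theta))\) at \(\theta\) supports
this maximum and has intercept \(-\bar D_i(\theta)\). Intercepts of supporting
lines are nonincreasing on \([0,1]\), so \(\bar D_i\) is nondecreasing. It is
continuous by definition, and \(\bar D_i(0)=-\log\E|G|\leq0\).

Calibration also gives \(a=\|a\|_{1/t}\,q_t^{\,t}\) for every \(t>0\). If
\(t=1-\theta\geq\tlo\), then \(\sum_vaq_t^\theta=\|a\|_{1/t}\), and
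\eqref{eq:holder} is an equality. If \(\theta>1-\tlo\), then
\[
\sum_vaq_{\tlo}^{\theta}
\geq\|a\|_{1/\tlo}\sum_vq_{\tlo}^{1+\tlo}
\geq\|a\|_{1/(1-\theta)}V^{-\tlo}.
\]
Since \(\theta>1/2\), this proves \eqref{eq:holder}.
\end{proof}

\begin{theorem}[Capped annealing is optimal]
\label{thm:anneal}
Under Assumption~\ref{ass:cal}, there are temperatures
\(1\geq T_1\geq\dots\geq T_n\geq\tlo\) and a nondecreasing function
\(\tau:(0,1)\to[\tlo,1]\) such that the schedules
\[
t_i^\alpha=\min\{\tau(\alpha),T_i\}
\]
have the following properties for every \(\alpha\in(0,\bar\alpha]\).
\begin{enumerate}[label=(\roman*)]
\item If any decoder with budget \(k\) has pass rate at least \(\alpha\), then
\(A_K(\bt^\alpha)>\alpha\) for all
\[
K\geq k\exp(\Delta+2n_\alpha\tlo\log V),
\qquad n_\alpha=\#\{i:t_i^\alpha=\tlo\}.
\]
\item If a schedule \(\bt\) has \(A_k(\bt)\geq\alpha\), then
\(A_K(\bt^\alpha)>\alpha\) for all
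\[
K\geq k\exp\Bigl(\Delta-c\sum_iv_i(t_i-t_i^\alpha)^2\Bigr).
\]
\item If \(\bt\) maximizes \(A_k\) on \(I^n\) with value \(\alpha\), then
\(\sum_iv_i(t_i-t_i^\alpha)^2\leq\Delta/c\).
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The cooling curve.} We construct \(\Theta_1,\dots,\Theta_n\) in blocks,
starting from \(j_0=0\). Suppose positions up to \(j_0<n\) have been assigned.
Let \(\vartheta\) be the largest number in \([0,1]\) such that
\[
\sum_{j_0<i\leq j}\bar D_i(\vartheta)\leq0\qquad\text{for all }j\in(j_0,n].
\]
If \(\vartheta=1\), let the block end at \(n\). Otherwise, by continuity,
equality holds for some \(j\); let the block end at the largest such \(j\). Set
\(\Theta_i=\vartheta\) on the block. A block that ends before \(n\) has sum
zero, so its value is still feasible for the next block. Hence \(\Theta\) is
nondecreasing. With \(\Theta_{n+1}=1\),
\begin{equation}
\sum_{i\leq j}\bar D_i(\Theta_i)\leq0,
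\quad\text{with equality whenever }\Theta_j<\Theta_{j+1}.
\label{eq:master}
\end{equation}
Put \(T_i=t(\Theta_i)\).

\emph{The cap.} The function
\[
L(\lambda)=\sum_{i=1}^n
\bigl[\bar D_i(\lambda\vee\Theta_i)-\bar D_i(\Theta_i)\bigr]
\]
is continuous and nondecreasing, with \(L(0)=0\). For \(\ell=\log(1/\alpha)\),
let \(\lambda\) be the largest number in \([0,1]\) with \(L(\lambda)\leq\ell\).
Then \(\lambda>0\), and \(L(\lambda)=\ell\) unless \(\lambda=1\). Put
\(\tau(\alpha)=t(\lambda)\), which is nondecreasing in \(\alpha\). With
\(\theta_i=\lambda\vee\Theta_i\), we have \(t_i^\alpha=t(\theta_i)\).

\emph{A saddle point.} We check \eqref{eq:kkt} for \(\theta\) and
\(\bt^\alpha\). The summands of \(L\) are nonnegative, so
\[
\cD_j=\sum_{i\leq j}\bar D_i(\theta_i)
\leq\sum_{i\leq j}\bar D_i(\Theta_i)+L(\lambda)\leq\ell .
\]
If \(\theta_j<\theta_{j+1}\), then \(\Theta_{j+1}>\lambda\vee\Theta_j\). In that
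case \(\lambda<1\), the summands of \(L\) beyond \(j\) vanish, and
\eqref{eq:master} is an equality. Thus \(\cD_j=\ell\), and
Lemma~\ref{lem:kkt} gives
\(F(\ell,\bt^\alpha)=J(\theta;\ell,\bt^\alpha)\). By \eqref{eq:gap}, every
schedule satisfies
\[
F(\ell,\bt)\geq J(\theta;\ell,\bt)
\geq F(\ell,\bt^\alpha)+c\sum_iv_i(t_i-t_i^\alpha)^2 .
\]
Theorem~\ref{thm:formula} now proves (ii). If (iii) failed, (ii) with \(K=k\)
would contradict the optimality of \(\bt\).

\emph{Arbitrary decoders.} Let \(\cF_i\) be generated by the decoder's
randomness and the logits at prefixes of length less than \(i\). For
\(|x|=i\), let \(k_x\) count the attempts that begin with \(x\); it is
\(\cF_i\)-measurable. Let \(N_x\) count those among them whose tokens after
\(x\) are all sound. With \(R_i=\exp\sum_{j>i}\psi_j^*(\theta_j)\), we claim
\begin{equation}
\E\bigl[N_x^{\theta_{i+1}}\mid\cF_i\bigr]\leq(k_xR_i)^{\theta_{i+1}} .
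\label{eq:induct}
\end{equation}
For \(i=n\) this holds because \(N_x=k_x\). Assume it at length \(i\), and let
\(|x|=i-1\). Then \(N_x=\sum_{v\in G_x}N_{xv}\). Each \(N_{xv}\) is determined
by \(\cF_i\) and the steps at prefixes of length at least \(i\). Given
\(\cF_i\), it is therefore independent of \(G_x\). Subadditivity, Jensen's
inequality, and H\"older's inequality give
\[
\E\bigl[N_x^{\theta_i}\mid\cF_i\bigr]
\leq\sum_va_x(v)(k_{xv}R_i)^{\theta_i}
\leq\|a_x\|_{1/(1-\theta_i)}\,(k_xR_i)^{\theta_i}.
\]
The vector \(a_x\) is independent of \(\cF_{i-1}\), so averaging proves
\eqref{eq:induct} at length \(i-1\).

At the root we obtain
\(\alpha\leq\Pr\{N_\varnothing\geq1\}\leq(kR_0)^{\theta_1}\). By
\eqref{eq:holder},
\[
\log k\geq-\frac{\ell}{\theta_1}-\sum_i\psi_i^*(\theta_i)
\geq F(\ell,\bt^\alpha)-2n_\alpha\tlo\log V .
\]
Theorem~\ref{thm:formula}(b) gives (i).
\end{proof}

\begin{remark}[How the budget is spent]
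The attainable pass rate grows with \(k\), so the cap \(\tau\) does too.
Position \(i\) stops warming when the cap reaches \(T_i\). Late positions stop
first, and further budget heats a shrinking initial segment. The term
\(2n_\alpha\tlo\log V\) is the price of excluding greedy decoding from \(I\).
It vanishes when the schedule stays above \(\tlo\). Letting \(\tlo\to0\)
slowly enough makes the whole overhead in (i) equal to \(e^{o(n)}\) in every
case.
\end{remark}

Varying the temperature between attempts gains nothing at this scale, with or
without calibration.

\begin{corollary}[Portfolios of constant temperatures]
\label{cor:portfolio}
In any stepwise benchmark, suppose \(k\) conditionally independent attempts
reach pass rate \(\alpha\leq\bar\alpha\). Suppose each uses a constant
temperature in \(I\), which may depend on the attempt and even on \(X\). Then
one fixed temperature reaches \(\alpha\) with
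\(\lceil ke^{C\Delta}\rceil\) attempts.
\end{corollary}

\begin{proof}
We have \(|\partial_t\log p_t|\leq nB/\tlo\). So there is a grid of at most
\(Cn\) temperatures such that rounding to it changes \(p_t\) by a factor of at
most two. Hence
\[
\alpha\leq\sum_{t\in\mathrm{grid}}\E\min\{1,2kp_t\}
\leq4\sum_{t\in\mathrm{grid}}A_k(t).
\]
Let \(\ell=\log(1/\alpha)\). For some \(t\), Theorem~\ref{thm:formula}(a) and
\eqref{eq:cont} give
\(\log k\geq F(\ell+\log(4Cn),t)\geq F(\ell,t)-C'\Delta\). Apply
Theorem~\ref{thm:formula}(b).
\end{proof}

\section{Explicit phase diagrams and reversals}
\label{sec:examples}

Take calibrated positional logits, with softmax \(q_{i,t}\) and
\(m_i=\E|G|\) at position \(i\). Then \(a=m_iq_{i,1}\). For \(t=1-\theta\geq\tlo\),
the tilted law of the token is \(q_{i,t}\), and
\[
\bar D_i(1-t)=\KL(q_{i,t}\,\|\,q_{i,1})-\log m_i .
\]
When the optimal schedule stays above \(\tlo\), \eqref{eq:kkt} becomes
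\begin{equation}
\sum_{i\leq j}\KL(q_{i,t_i^\alpha}\,\|\,q_{i,1})
\leq\log\frac{m_1\cdots m_j}{\alpha},
\label{eq:kl}
\end{equation}
with equality at \(j=n\) and wherever the schedule drops. The product
\(m_1\cdots m_j\) is the expected number of sound prefixes. A decoder can thus
sharpen the model only as far as the alternatives accumulated so far allow.
Unused allowance carries forward but not backward, which is why the schedule
cools. By Lemma~\ref{lem:kkt}, the required log-budget is
\(\sum_iH(q_{i,t_i^\alpha})+O(\Delta)\).

\paragraph{Identical steps.}
Suppose all positions have the same nonconstant logits and the same mean
\(m\). The optimal schedule is constant. While it exceeds \(\tlo\), its
temperature \(t\) and the required budget \(k\) satisfy
\[
\KL(q_t\,\|\,q_1)=\log m+\frac{\log(1/\alpha)}{n},
\qquad
\log k=nH(q_t)+O(\Delta).
\]
The temperature rises toward the solution \(T\leq1\) of
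\(\KL(q_T\,\|\,q_1)=\log m\). Unique solutions give \(T=1\), and many solutions
give \(T<1\).

\paragraph{An exponential gain from annealing.}
Let \(\tlo<1/4\), and give two tokens the weights \(e^s=(2,1)\) at every
position. For \(m\in[1,3/2]\), let \(G\) equal \(\{1\}\), \(\{2\}\), and
\(\{1,2\}\) with probabilities \(1-m/3\), \(1-2m/3\), and \(m-1\). This step is
calibrated and has \(\E|G|=m\). For even \(n\), use
\[
m=e^{\KL(q_{1/2}\|q_1)}\approx1.045\quad(i\leq n/2),
\qquad
m=e^{\KL(q_{1/4}\|q_1)}\approx1.249\quad(i>n/2).
\]
The construction gives \(T_i=1/2\) on the first half and \(T_i=1/4\) on the
second, and \(\tau(1/2)\to1/2\) as \(n\to\infty\). By
Theorem~\ref{thm:anneal}(ii) and Corollary~\ref{cor:portfolio}, every constant
temperature and every portfolio needs \(e^{\Omega(n)}\) times as many attempts
as annealing to reach pass rate \(1/2\). The model's entropy is the same at all
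positions, so the gain does not come from decaying uncertainty. If the halves
are exchanged, the cooling curve is constant.

\medskip
The next three examples show that Theorem~\ref{thm:cross}(i) fails if one drops
Assumption~\ref{ass:token}, independence, or the ceiling \(\bar\alpha\). Each
compares \(t=1/2\) with \(t'=1\).

\paragraph{Fluctuating entropy.}
With probability \(1/2\), let a step have weights \((2,1,\dots,1)\), with
sixteen ones and only the first token sound. Otherwise let it have weights
\((2,1)\), with only the second token sound. Then \(p_{1/2}=5^{-n}\) for every
task. The hotter temperature wins at \(k=1\), since \(A_1(1)=(2/9)^n\). But
\(p_1=27^{-n/2+o(n)}\) in probability. With \(5^n\) attempts the colder pass
rate is at least \(1-1/e\), while the hotter one tends to zero even with
\(5^ne^{o(n)}\) attempts.

\paragraph{Shared errors.}
Use the positional weights \((3,1,\dots,1)\), with nine ones. Let \(G\) consist
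of the first token with probability \(2/5\), and of the other nine otherwise.
Then \(p_{1/2}=2^{-n}\) and \(A_1(1)=(11/20)^n\), so the hotter temperature
again wins at \(k=1\). Suppose all prefixes of the same length share one draw
of \(G\). Then \(p_1=(3^{3/5}/4)^{n+o(n)}\) in probability. Since
\(3^{3/5}<2\), the same reversal occurs at budget \(2^n\).

\paragraph{The last unsolved tasks.}
Keep those steps and restore independence. With probability \((2/5)^n\), the
only solution repeats the first token and \(p_1=4^{-n}\). With \(3^ne^{o(n)}\)
attempts, the hotter failure rate is at least \((1-o(1))(2/5)^n\). With \(3^n\)
attempts, the colder one is at most \(\exp(-(3/2)^n)\). So \(\bar\alpha\)
cannot be replaced by \(1\).

This last benchmark satisfies the hypotheses of Theorems~\ref{thm:rise}
and~\ref{thm:cross} but violates the response condition of \citep{jeong}. That
condition implies
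\(\partial_t\Var(\log p_t)=2\Cov(\log p_t,\partial_t\log p_t)\leq0\), whereas
here the variance is zero at \(t=1/2\) and positive at \(t=1\).

\section{Related work and claim boundaries}
\label{sec:related}

\paragraph{Temperature and budget.}
Jeong~\cite{jeong} is the closest work and the source of our question. That
theorem is exact and applies to any population satisfying its two hypotheses.
Ours are asymptotic and derive the ordering from a token-level model.
Papagiannis, Grama, and Szpankowski~\cite{papagiannis} maximize success under
entropy and cross-entropy constraints; for fixed constraints their optimizer
does not depend on \(k\). We impose no diversity constraint. Orly, Shem-Ur, and
Oz~\cite{orly} document and explain the modest gains from portfolios, in
agreement with Corollary~\ref{cor:portfolio}. Yang et al.~\cite{yang} propose
and test annealed decoding, motivated in part by the decay of entropy along a
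response.

\paragraph{Guessing.}
With a unique solution and calibrated positional logits, our problem is that of
guessing a random string. Ar\i kan~\cite{arikan} relates guessing moments to
R\'enyi entropy. Salamatian et al.~\cite{salamatian} show, for memoryless
sources, that independent guesses from a tilted distribution are optimal at the
exponential scale, with a tilt that depends on the budget. The pairing of a
moment with a temperature in Lemma~\ref{lem:onestep} comes from this
literature, and we do not claim the case \(m=1\) of the identical-steps
example. By \eqref{eq:kl}, cooling has no role in that setting; it is an effect
of having many solutions.

\paragraph{Random trees.}
The variable \(p_{\bt}\) is the partition function of a directed polymer on a
tree \citep{kahane,derrida}. Variational formulas with prefix constraints or
monotone exponents are familiar for the continuous random energy model
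\citep{bovier,alban} and for time-inhomogeneous branching random walks
\citep{fang,mallein}, where the scale \(n^{1/3}\) also appears. Our block
construction is analogous to the concave hull in those models.
Theorem~\ref{thm:formula} adapts their methods to arbitrary sequences of step
laws, uniformly over all pass rates up to \(\bar\alpha\).

\paragraph{Priority statement.}
To our knowledge, two results are new. The first is the ordering of
temperatures for tasks with many solutions, without calibration or a task-level
response condition. The second is the optimality of one cooling curve with a
rising cap. We claim neither the empirical patterns, nor annealed decoding as a
method, nor the probabilistic tools.

\section{Limitations and conclusion}

The model has a fixed length, bounded finite logits, a perfect verifier, and
independent steps at different prefixes. Real models can repeat one
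misconception across many prefixes, and Section~\ref{sec:examples} shows that
this can reverse the ordering. When logits vary with the prefix, our decoder
class excludes lookahead. The error \(\Delta\) is small relative to \(n\), but
it may exceed \(\log k\) at practical budgets.

Within one stepwise benchmark, \eqref{eq:cont} also implies that all pass rates
from \(e^{-w}\) to \(\bar\alpha\) are reached within a budget factor
\(e^{O(\Delta)}\). The movement of the optimum that we resolve therefore occurs
while success is still rare. The constants are uniform, so the results apply
separately to each component of a mixture of benchmarks. They do not order a
single temperature shared by all components.

Subject to these limits, the upward movement of the best temperature follows
from the softmax. With positional logits, heating steepens the pass@\(k\) curve
whatever the law of the sound sets. For a calibrated model, the extra heat
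belongs at the start of the completion: the verifier's branching and the logits
fix a cooling curve, and the budget sets the cap on it.

\appendix

\section{Additional proof details}

Lemma~\ref{lem:second} uses the following elementary form of Mogul'skii's
small-deviation estimate \citep{mogulskii}.

\begin{lemma}[Confinement of a random walk]
\label{lem:tube}
Let \(\xi_1,\dots,\xi_m\) be independent and centered, with \(|\xi_j|\leq B\)
and \(m\leq w^3\), where \(w\geq1\). With probability at least \(e^{-w}\), all
their partial sums lie in \([-2Bw,2Bw]\).
\end{lemma}

\begin{proof}
Rescale so that \(B=1\), and put \(\kappa=1/w\). The number
\(\varphi_j=\E e^{\mathrm i\kappa\xi_j}\) has real part at least
\(1-\kappa^2/2\geq1/2\). Its imaginary part is at most \(\kappa^3/6\) in
absolute value. Hence \(\varphi_j=|\varphi_j|e^{\mathrm i\kappa d_j}\) with
\(|d_j|\leq\kappa^2/3\).

Let \(h(x)=\cos(\kappa x)\1\{|\kappa x|<\pi/2\}\). Then
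\(h(x)\geq\cos(\kappa x)\) whenever \(|\kappa x|\leq3\pi/2\). Since
\(\kappa|\xi_j-d_j|<\pi\), for \(|\kappa x|<\pi/2\) we have
\[
\E h(x+\xi_j-d_j)\geq\E\cos\bigl(\kappa(x+\xi_j-d_j)\bigr)=|\varphi_j|\,h(x).
\]
Iterate this for the walk with increments \(\xi_j-d_j\), killed when it leaves
\((-\pi w/2,\pi w/2)\). Since \(0\leq h\leq1=h(0)\), its survival probability
is at least
\[
\prod_j|\varphi_j|\geq(1-\kappa^2/2)^m\geq e^{-m\kappa^2}\geq e^{-w}.
\]
On survival, every partial sum of the \(\xi_j\) has absolute value at most
\(\pi w/2+m\kappa^2/3\leq2w\).
\end{proof}

\end{document}
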